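# A minimum-cut threshold for root-n recovery of the odds ratio under selection bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graphical criteria say when an odds ratio can be recovered from selection-biased data, but not how many records the recovery takes. We study this question for DAGs with categorical covariates, some possibly hidden, assuming overlap in the selected population. For graphs free of the known common-cause obstructions we define a width $K$: the largest minimum cut between one mechanism involving the treatment and one involving the outcome. Once $n$ exceeds a constant multiple of $K$, an exact confidence interval for the log odds ratio has length $O(n^{-1/2})$ with high probability. Under a further condition on the parents of the treatment, no estimator attains this rate when $n/K\to0$. The constants depend on the number of nodes and the overlap, but not on the numbers of categories. With $k$-state covariates, $K$ can equal $k$ while every valid stratification has at least $k^m$ strata, for any fixed $m$. The width can be computed in polynomial time; we do not claim this for the interval.

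## 1 INTRODUCTION

A formula that removes selection bias is useful only if it can be estimated from the records at hand. Recovery formulas usually condition on covariates. With covariates such as diagnosis codes, clinics or districts, the strata soon outnumber the records.

Bareinboim and Pearl (2012) gave a graphical criterion for recovering the odds ratio (OR) between a treatment $X$ and an outcome $Y$ by conditioning on a set $\mathbf Z$. Chen and Pearl (2013) recast it as a separation test, and proposed a smallest $\mathbf Z$ in order to gain power. This leaves open how much power the graph allows, and whether any conditioning set delivers it.

We determine the sample size at which the parametric rate $n^{-1/2}$ becomes attainable, assuming overlap and, for the lower bound, a condition on the parents of $X$. That condition holds whenever $X$ is randomized, shares no cause with the selection, or has only parents that are also parents of the selection node.

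A conditioning set must separate all mechanisms involving $X$ from all mechanisms involving $Y$ at once. We show that it is enough to separate them one pair at a time. The most expensive pair determines a number $K$, and order $K$ records are necessary (Theorem 1) and sufficient (Theorem 2). The estimator splices different records together along a tree of minimum cuts, which reduces the problem to one logistic regression with $O(K)$ nuisance parameters. Below the threshold, the error grows gradually in some graphs and jumps to a constant in others (Theorem 3).

Throughout, $G$ is a DAG on a node set $\mathbf V$ with an edge $X\to Y$ and a sink $S$. These three nodes are binary, and a unit is sampled when $S=1$. The other nodes are *covariates*. We write $\mathrm{fa}(v)$ for $v$ together with its parents.

## 2 BACKGROUND

### 2.1 The Odds Ratio

The target is the population log odds ratio
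$$\theta=\log\frac{P(X{=}1,Y{=}1)\,P(X{=}0,Y{=}0)}{P(X{=}1,Y{=}0)\,P(X{=}0,Y{=}1)}.$$
The same expression, applied to any positive function of $(x,y)$, is called its *log cross ratio*.

A measured covariate $v$ has $k_v\ge2$ states. A hidden covariate may have any finite number of states, and we put $k_v=\infty$. The *size* of a set of covariates is $\prod k_v$. A record consists of $X$, $Y$ and the measured covariates $\mathbf W$. We observe $n$ independent records from $P(\,\cdot\mid S=1)$.

**Definition 1.** *(Models and Minimax Error)* Fix $0<\delta\le1/16$. A *model* is a Bayesian network on $G$ with $P(S=1)>0$ that satisfies *overlap*:
$$P(x,y\mid\mathbf w,S=1)\ge\delta\quad\text{for all }x,y\text{ and all }\mathbf w\text{ with }P(\mathbf w\mid S=1)>0.$$
Let $\mathrm{err}(n)$ be the infimum of the $\varepsilon$ for which some estimator has $|\hat\theta-\theta|\le\varepsilon$ with probability at least $9/10$ in every model.

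Nothing else is assumed. Tables may contain zeros, and selection may be arbitrarily rare. Our lower bounds use this freedom. The letters $c,C$ denote positive constants that depend only on $|\mathbf V|$, $\delta$ and the confidence level. They may be exponential in $|\mathbf V|$.

### 2.2 Previous Work

Didelez et al. (2010), Bareinboim and Pearl (2012) and Chen and Pearl (2013) treat recovery of the OR when the selected distribution is known exactly. For causal effects, Rotnitzky and Smucler (2020) compare adjustment sets by asymptotic variance, and Bhattacharyya et al. (2020) and Choo et al. (2024) give finite-sample bounds.

A common OR can be estimated from many sparse strata of one stratification (Andersen, 1970; Breslow, 1981). The closest rate result is that of Zeng et al. (2024). For a homogeneous treatment effect and one covariate with $d$ categories, they obtain squared error of order $1/n+d/n^2$. Conditional methods for logistic models with two-way fixed effects are due to Charbonneau (2017) and Graham (2017). Ordinary maximum likelihood is biased when the number of parameters is proportional to $n$ (Sur and Candès, 2019).

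We borrow several ideas. Our last estimation step is exact conditional logistic inference (Cox, 1970). Its analysis adapts the one-way communication lower bound for the gap-Hamming problem (Indyk and Woodruff, 2003; Woodruff, 2004), with a reduction to independent bits similar to one in Hadar et al. (2019). Our lower bounds use random signs on strata (Robins and Ritov, 1997) and the fact that selection can generate log-linear interactions (Lauritzen, 1999).

## 3 A THRESHOLD FOR ODDS RATIO RECOVERY

We define the width and show that it is a lower bound. We then show that it is attained.

### 3.1 The Width of a Graph

For $v\in\{X,Y,S\}$, let $\mathbf A_v$ be the set of covariates that have a directed path to $v$ whose interior avoids $X$ and $Y$.

**Definition 2.** *(Clear Graphs)* $G$ is *clear* if $\mathbf A_S\cap\mathbf A_Y=\emptyset$ and $\mathbf A_X$ is disjoint from at least one of $\mathbf A_S$ and $\mathbf A_Y$.

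This is our form of Chen and Pearl's requirement that there be no resilient paths.

**Definition 3.** *(Width)* Let $G$ be clear. Its *mechanisms* are the nodes of $\mathbf A_S\cup\{S\}$, together with those of $\mathbf A_X\cup\{X\}$ if $\mathbf A_X\cap\mathbf A_S\ne\emptyset$. A mechanism $v$ *uses* the members of $\mathrm{fa}(v)$. It is an *$X$-mechanism* if it uses $X$, and a *$Y$-mechanism* if it uses $Y$.

The *network* of $G$ is the bipartite graph joining each mechanism to the covariates it uses. Let $\lambda(u,v)$ be the least size of a set of covariates that meets every path between the mechanisms $u$ and $v$ in the network, with $\lambda(u,u)=\infty$. The *width* of $G$ is
$$K=\max\{\lambda(u,v):u\text{ an }X\text{-mechanism},\ v\text{ a }Y\text{-mechanism}\},$$
and $K=1$ if there is no such pair.

**Definition 4.** *(Shielded Treatment)* $X$ is *shielded* if all parents of $X$ that belong to or descend from $\mathbf A_S$ lie in a single set $\mathrm{fa}(v)$ with $v\in\mathbf A_S\cup\{S\}$.

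The condition holds automatically when $\mathbf A_X\cap\mathbf A_S=\emptyset$.

**Theorem 1.** *(a) If $G$ is not clear, then $\mathrm{err}(n)\ge c$ for all $n$.*

*(b) If $G$ is clear and $X$ is shielded, then for all $n$,*
$$\mathrm{err}(n)\ge c\left(\frac1{\sqrt n}+\min\Big\{1,\frac{\sqrt K}{n}\Big\}\right).$$

*Proof.* In the Appendix. ∎

Part (a) is the counterpart of Chen and Pearl's non-recoverability theorem. We include it to show that nothing is lost by assuming $G$ clear.

### 3.2 Recovery at the Threshold

**Theorem 2.** *Let $G$ be clear with $K<\infty$, and let $0<\alpha<1$. In every model, the interval $I$ of Subsection 4.2 has the following properties.*

1. *For every $n$, it contains $\theta$ with probability at least $1-\alpha$.*
2. *If $n\ge CK$, it is contained in $[\theta-C/\sqrt n,\ \theta+C/\sqrt n]$ with probability at least $1-\alpha$.*

*In particular, $\mathrm{err}(n)\le C/\sqrt n$ for $n\ge CK$.*

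*Proof.* In the Appendix. ∎

Theorems 1 and 2 together give the threshold.

**Corollary 1.** *Fix a clear graph with $X$ shielded, and let $n\to\infty$ while the $k_v$ vary arbitrarily. If $n\ge CK$, then $\mathrm{err}(n)$ is of order $n^{-1/2}$. If $n/K\to0$, then $\sqrt n\,\mathrm{err}(n)\to\infty$.*

In the following examples, all covariates are measured and have $k$ states.

**Example 1.** Let $Y\to S$, and $X\to W_i\to S$ for $i=1,\dots,m$. Chen and Pearl's test conditions on every $W_i$, which gives $k^m$ strata. With uniform covariates, about $k^{m/2}$ records are needed before any two share a stratum. But each $X$-mechanism uses only one covariate, so $K=k$. Hence $O(k)$ records give the parametric rate.

**Example 2.** For $i=1,\dots,m$, let
$$X\to W_i\to U\leftarrow Y,\qquad Y\to W_i'\to U'\leftarrow X,\qquad U\to S\leftarrow U'.$$
A smallest conditioning set has $2m+1$ members. The logistic regression of $X$ on the other variables has order $k^{m+1}$ parameters, and so does that of $Y$. Still $K=k$: the mechanisms $W_i$ and $W_i'$ each use one covariate, and the covariate $U$ separates the mechanisms $U'$ and $U$.

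### 3.3 Below the Threshold

For $n$ between $\sqrt K$ and $K$, the width does not determine the error. Both extremes occur.

**Theorem 3.** *(a) Let $G$ be clear, and suppose one set of size $K<\infty$ meets all paths between $X$-mechanisms and $Y$-mechanisms. Then $\mathrm{err}(n)\le C(n^{-1/2}+\sqrt K/n)$ for $n\ge C\sqrt K$.*

*(b) In Example 1 with $m\ge4$, $\mathrm{err}(n)\ge1/8$ for all $n\le(k-1)/10$.*

*Proof.* In the Appendix. ∎

Part (a) is the classical matched-pairs bound, and it meets Theorem 1(b) when $X$ is shielded. In part (b), multiplying $n$ by a constant takes the error from order $1$ to order $k^{-1/2}$.

## 4 ALGORITHMS

### 4.1 The Cut Tree

Each $\lambda(u,v)$ is a minimum cut with node capacities $\log k_w$, so $K$ can be computed in polynomial time. Suppose $K<\infty$.

Give each measured covariate $w$ the weight $\log k_w$, and each hidden covariate the weight $1+\log K$. For a bipartition of the mechanisms, let $f$ be the total weight of the covariates used on both sides. This hypergraph cut function is symmetric and submodular. It therefore has a *cut tree* (Gomory and Hu, 1961; Goemans and Ramakrishnan, 1995). This is a tree on the mechanisms such that, for all $u\ne v$, some edge on the path between them induces a bipartition minimizing $f$ among those that separate $u$ from $v$.

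Contract the tree edges with $f>\log K$, and call the resulting nodes *bags*. For a remaining edge $e$, let $\mathbf Z_e$ be the set of covariates used on both sides of $e$. For a bag $B$, let $\mathbf Z_B=\bigcup_{e\ni B}\mathbf Z_e$. Then:

- Each $\mathbf Z_e$ is measured and has size at most $K$.
- No bag contains both an $X$-mechanism and a $Y$-mechanism, because the tree path between them has an edge with $f\le\log K$.

Call a bag an *$X$-bag* if it contains an $X$-mechanism, and a *$Y$-bag* otherwise. The size of $\mathbf Z_B$ may be far larger than $K$.

### 4.2 Odds Ratio Estimation

Let $J$ be the number of bags plus the number of edges.

1. **Split.** Assign a separate group of $n_0=\lfloor n/J\rfloor$ records to each bag and each edge. Retain only $(x,y,\mathbf z_B)$ in the group of $B$, and only $(x,y,\mathbf z_e)$ in the group of $e$.

2. **Splice.** For each incident pair $(B,e)$, take a maximum matching between the two groups, pairing records with equal $\mathbf z_e$ and ignoring $x$ and $y$. A *composite* is a connected component of the union of these matchings that contains a record from every group.

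3. **Filter.** Give each record a pair $(t,u)$. It is $(x,y)$ in an $X$-bag, $(y,x)$ in a $Y$-bag, and $(y,1-x)$ in an edge. Keep the composites whose $J$ pairs are all equal. Number them $1,\dots,N$, with pairs $(t_i,u_i)$.

4. **Condition.** Let $s(u)$ list $\sum_iu_i$ and, for every $e$ and every value of $\mathbf Z_e$, the sum of $u_i$ over the composites with that value. Let $T=\sum_it_iu_i$. Let $Q_\vartheta$ be the law of $T'=\sum_it_iu_i'$ when $u'$ is drawn from $\{u'\in\{0,1\}^N:s(u')=s(u)\}$ with weight $e^{\vartheta T'}$. Output
$$I=\{\vartheta:\ Q_\vartheta(T'\le T)>\alpha/2\ \text{ and }\ Q_\vartheta(T'\ge T)>\alpha/2\}.$$

The two tail probabilities are monotone in $\vartheta$, so $I$ is an interval. The procedure does not use $\delta$. Steps 1–3 take polynomial time. Step 4 involves a counting problem for which we give no efficient algorithm.

## 5 CONCLUSION

For clear graphs with a shielded treatment, and under overlap, the parametric rate for the odds ratio begins at order $K$ records. The smallest conditioning set can overstate this requirement by an arbitrary power. The exact threshold for an unshielded treatment remains open, as do the error below $K$ in general graphs and a polynomial-time version of Step 4.

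## Appendix

We first record a factorization. Let $\mathbf A$ be the set of covariates that are mechanisms, and write $p$ for the law given $S=1$.

**Lemma 1.** *If $G$ is clear, then in every model*
$$p(x,y,\mathbf a)=\psi(x,y)\prod_{\text{mechanisms }v}P(v\mid\mathrm{pa}(v)),$$
*where $S$ is set to $1$, and $\psi>0$ has log cross ratio $\theta$.*

*Proof.* Sum out all nodes outside the ancestral set $\{X,Y,S\}\cup\mathbf A_X\cup\mathbf A_Y\cup\mathbf A_S$. The mechanisms use no covariate outside $\mathbf A$.

If $\mathbf A_X\cap\mathbf A_S=\emptyset$, then $\mathbf A_X\cup\mathbf A_Y$ is disjoint from $\mathbf A$. Summing the remaining tables over it gives $P(x,y)$. Otherwise $\mathbf A_Y$ is disjoint from $\mathbf A=\mathbf A_X\cup\mathbf A_S$. Summing the tables of $\mathbf A_Y\cup\{Y\}$ over $\mathbf A_Y$ then gives $P(y\mid x)$. Both functions are positive by overlap and have log cross ratio $\theta$. Divide by $P(S=1)$. ∎

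### Theorem 1

In all lower bounds we code $x,y$ as $\pm1$. We use the usual testing argument: if two mixtures of models have log odds ratios $0$ and $\theta$, and their laws for $n$ records are at total variation distance below $4/5$, then $\mathrm{err}(n)\ge|\theta|/2$.

**Lemma 2.** *Give each $v\in\mathbf A_S$ a finite alphabet of at most $k_v-1$ symbols. For $v\in\mathbf A_S\cup\{S\}$, let $\phi_v\ge0$ be a function of $\mathrm{fa}(v)\setminus\{S\}$. Fix a table $P(y\mid x)$, and a table for $X$ given its parents in $\mathbf A_S$. Then some Bayesian network on $G$ has these two tables, has all covariates outside $\mathbf A_S$ constant, and satisfies*
$$p\propto P(x\mid\mathrm{pa}(X))\,P(y\mid x)\prod_v\phi_v,$$
*provided the product is not identically zero.*

*Proof.* Scale each $\phi_v$ into $[0,1]$, and add a symbol $\bot$ to each alphabet. A covariate in $\mathbf A_S$ with a parent equal to $\bot$ outputs $\bot$. Otherwise it draws a uniform symbol from its original alphabet, outputs it with probability $\phi_v$, and outputs $\bot$ with the remaining probability. If a parent of $X$ is $\bot$, let $X$ be fair. Let $S=0$ if one of its parents is $\bot$, and otherwise let $S=1$ with probability $\phi_S$. Every $\bot$ propagates to $S$, so conditioning on $S=1$ gives the product. ∎

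*Proof of Theorem 1(b).* For the term $n^{-1/2}$, make the covariates constant and select every unit. Compare $P(x,y)=(1+\rho xy)/4$ at $\rho=0$ and at $\rho=1/(4\sqrt n)$. The $\chi^2$ divergence is $(1+\rho^2)^n-1\le e^{1/16}-1$, and the log odds ratios differ by at least $4\rho$. This also settles the case $K=1$.

For the second term, let $u$ and $v$ be an $X$-mechanism and a $Y$-mechanism with $\lambda(u,v)=K$. For $0\le\beta\le1/4$, put $P(y\mid x)=(1-\beta^2xy)/2$. Then $|\theta|\ge4\beta^2$, and $\theta=0$ when $\beta=0$.

If $u=v$, apply Lemma 2 with $X$ fair, $\phi_v=1+\beta^2xy$ and all other $\phi$ equal to $1$. The selected law does not depend on $\beta$, so the error is at least a constant. Assume from now on that $u\ne v$.

*Routing the strata.* Fix any finite $K'$ with $1\le K'\le K$. Give each measured covariate $w$ the capacity $b_w=\lfloor\log_2(k_w-1)\rfloor$, so that $2^{b_w}\ge k_w/2$. Give each hidden covariate the capacity $b_w=\lceil\log_2K'\rceil$. By the integral max-flow min-cut theorem, there are $\ell$ simple paths from $u$ to $v$, with at most $b_w$ of them through each covariate $w$, such that
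$$M:=2^\ell\ge2^{-|\mathbf V|}K'.$$

These paths avoid $\mathbf A_X\setminus\mathbf A_S$. Indeed, a member of that set is an ancestor of, or equal to, a parent of $X$ outside $\mathbf A_S$. Since $X$ is shielded, it has no ancestor in $\mathbf A_S$. By definition it has no child in $\mathbf A_S\cup\{S\}$. So this part of the network is attached to the rest only at the mechanism $X$.

It follows that consecutive covariates on a path lie in a common $\mathrm{fa}(w)$ with $w\in\mathbf A_S\cup\{S\}$. If the mechanism between them is $X$, shielding supplies such a $w$.

Let each covariate in $\mathbf A_S$ hold one bit for each path through it. Let $\phi_w$ be the indicator that, within $\mathrm{fa}(w)$, all bits belonging to the same path agree. The configurations that survive correspond one-to-one to the vectors $\omega\in\{0,1\}^\ell$. Both $u$ and $v$ can read all of $\omega$.

*Hiding a sign in each stratum.* Fix $\tau:\{0,1\}^\ell\to\{\pm1\}$. Multiply $\phi_v$ by $1+\beta y\tau(\omega)$. If $u\ne X$, let $X$ be fair and multiply $\phi_u$ by $1+\beta x\tau(\omega)$. If $u=X$, give it the table $(1+\beta x\tau(\omega))/2$. By Lemma 2,
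$$p(x,y,\omega)\propto(1-\beta^2xy)(1+\beta x\tau(\omega))(1+\beta y\tau(\omega)).$$
Expanding shows that $\omega$ is uniform and
$$p(x,y\mid\omega)=\tfrac14\big(1+b\,\tau(\omega)(x+y)\big),\qquad b=\frac{\beta}{1+\beta^2}.\tag{1}$$
These probabilities are at least $1/8$. The covariates are functions of $\omega$, so overlap holds.

Draw the $M$ signs independently and uniformly, and compare this mixture with $\beta=0$. For $n$ observations of $(x,y,\omega)$, and an independent copy $\tau'$ of $\tau$,
$$1+\chi^2=E\Big(1+\frac{2b^2}{M}\sum_\omega\tau(\omega)\tau'(\omega)\Big)^n\le\cosh\Big(\frac{2nb^2}{M}\Big)^M\le\exp\Big(\frac{2n^2\beta^4}{M}\Big).$$
Take $\beta^2=\min\{1/16,\sqrt M/(4n)\}$. Then $\chi^2\le e^{1/8}-1$, so $\mathrm{err}(n)\ge2\beta^2$. Finally take $K'=K$, or let $K'\to\infty$ if $K=\infty$. ∎

*Proof of Theorem 1(a).* A *noisy copy* of a bit is wrong with probability $1/4$. Covariates not mentioned are constant.

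Suppose $W\in\mathbf A_S\cap\mathbf A_Y$. Let $W$ be a fair bit, copied along paths to $S$ and to $Y$. Let $S=W$, and let $X$ be fair. In one model $Y$ is fair. In the other, $Y$ is fair when $W=1$ and a noisy copy of $X$ when $W=0$.

Otherwise $\mathbf A_S\cap\mathbf A_Y=\emptyset$, and there are $W_1\in\mathbf A_X\cap\mathbf A_Y$ and $W_2\in\mathbf A_X\cap\mathbf A_S$. Make them independent fair bits. Their paths to $X$ first meet at a node outside $\mathbf A_S\cup\mathbf A_Y$, possibly $X$. Copy both bits up to that node. Also pass $W_1$ to $Y$ and $W_2$ to $S$, letting $Y$ be a noisy copy of $W_1$ and $S=W_2$. The meeting node produces a bit, which is passed on, and $X$ is a noisy copy of it. In one model this bit is a fresh coin. In the other it is a fresh coin when $W_2=1$ and equals $W_1$ when $W_2=0$.

In each case the two models satisfy overlap and have the same selected law, while only the first has $\theta=0$. ∎

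### Theorem 2

The first lemma shows that Steps 1–3 produce a logistic model with few nuisance parameters. The second analyses Step 4.

**Lemma 3.** *Condition on the covariate values retained in Step 1 and on which composites are kept. Then the pairs $(t_i,u_i)$ are independent, each takes each of its four values with probability at least $\delta^J$, and*
$$\operatorname{logit}P(u_i=1\mid t_i)=\theta t_i+a_0+\sum_ea_e(\mathbf z_{e,i})\tag{2}$$
*for some constant $a_0$ and functions $a_e$. Moreover, if $n\ge CK$, then $N\ge cn$ with probability at least $1-\alpha/2$.*

*Proof.* For an edge $e$ at a bag $B$, multiply the tables of all mechanisms on the far side of $e$, and sum over the covariates they use outside $\mathbf Z_e$. Call the result $\mu_{e\to B}(x,y,\mathbf z_e)$. Likewise, multiply the tables in $B$ and sum over the covariates they use outside $\mathbf Z_B$, obtaining $f_B$. In each case the covariates summed over are used nowhere else. So Lemma 1 gives
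$$p(x,y,\mathbf z_B)=\psi\,f_B\prod_{e\ni B}\mu_{e\to B},\qquad p(x,y,\mathbf z_e)=\psi\,\mu_{e\to B}\,\mu_{e\to B'}\quad(e=BB').\tag{3}$$
The factor $f_B$ is free of $y$ in an $X$-bag and free of $x$ in a $Y$-bag. In both cases it is free of $u$. By overlap, every factor in (3) is positive at covariate values that occur.

Given the retained covariate values, the matchings are fixed and the pairs of different records are independent. Each pair takes each value with probability at least $\delta$. The table of $(t,u)$ for a kept composite is therefore proportional to the product of the tables of its $J$ records. This proves the independence and the bound $\delta^J$.

Within a composite, the records of $B$, $e$ and $B'$ share the value $\mathbf z_e$. Let $\gamma_{e\to B}$ be the log cross ratio of $\mu_{e\to B}$ at this value. By (3), the $(t,u)$ table of the record from $B$ has log cross ratio $\theta+\sum_{e\ni B}\gamma_{e\to B}$. That of the record from $e$ has log cross ratio $-(\theta+\gamma_{e\to B}+\gamma_{e\to B'})$, because $x$ was flipped. When we add these, every $\gamma$ cancels. A tree has one more node than it has edges, so the sum is $\theta$.

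At $t=0$, the factors $f_B$ cancel from the odds of $u$. Every remaining factor is constant or depends on a single $\mathbf z_e$. This proves (2).

It remains to count composites. For an incident pair $(B,e)$, let $N_z$ and $N_z'$ count the records with $\mathbf Z_e=z$ in the two groups. The expected number of records left unmatched is
$$\sum_zE|N_z-N_z'|\le\sum_z\sqrt{2n_0\,p(z)}\le\sqrt{2n_0K}.$$
The groups and incident pairs form a tree, so a component of the matchings has at most one record from each group. A component that is not a composite contains a record left unmatched by some matching. Hence the number of composites falls short of $n_0$ by at most $J\sqrt{2n_0K}$ in expectation.

For $n\ge CK$, Markov's inequality gives at least $n_0/2$ composites with probability at least $1-\alpha/4$. They are kept independently, each with probability at least $4\delta^J$. Chebyshev's inequality then gives $N\ge\delta^Jn_0$, except with probability $\alpha/4$. ∎

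**Lemma 4.** *Let $(t_i,u_i)$, $i\le N$, be independent pairs that satisfy (2) and take each value with probability at least $\eta=\delta^J$. For every $\gamma>0$ there are $c,C$, depending also on $\gamma$, such that if $N\ge CK$, then every function $g$ satisfies*
$$P\big(|T-g(t,s(u))|\le c\sqrt N\big)\le\gamma.$$

*Proof.* For each edge, $s$ lists at most $K$ nonnegative integers with sum at most $N$. So $s$ takes at most $\Lambda=\binom{N+K}{K}^{J}$ values, and $(\log\Lambda)/N\to0$ as $N/K\to\infty$.

Generate each pair in two stages. With probability $4\eta$ it is *free*, and is drawn uniformly from $\{0,1\}^2$. Otherwise it is drawn from the residual law. For large $N$, the number $d$ of free pairs is at least $2\eta N$ except with probability $\gamma/2$. Condition on such a set of free indices and on all other pairs. The free coordinates of $t$ and $u$ are now independent fair bits.

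Draw $\tilde u$ uniformly among the vectors that agree with $u$ off the free indices and have $s(\tilde u)=s(u)$. Then $(u,\tilde u)$ is independent of $t$. Given $(t,s)$, the vectors $u$ and $\tilde u$ are independent and identically distributed. Jensen's inequality gives
$$P\big(|T-g|\le c\sqrt N\big)^2\le P\big(|\langle t,u-\tilde u\rangle|\le2c\sqrt N\big).\tag{4}$$

A Hamming ball of radius $d/4$ in $\{0,1\}^d$ has at most $2^de^{-d/8}$ points. The reciprocal of the number of candidates for $\tilde u$ has expectation at most $\Lambda2^{-d}$. So the probability that $u$ and $\tilde u$ differ in at most $d/4$ places is at most $\Lambda e^{-d/8}$.

If they differ in $j>d/4$ places, then $\langle t,u-\tilde u\rangle$ is a shifted $\mathrm{Binomial}(j,1/2)$ variable, whose atoms are at most $j^{-1/2}$. The right side of (4) is therefore at most
$$\Lambda e^{-\eta N/4}+\frac{4c\sqrt N+1}{\sqrt{\eta N/2}}.$$
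This is below $\gamma^2/4$ when $c$ is small and $N/K$ is large. ∎

*Proof of Theorem 2.* Condition as in Lemma 3. By (2), the probability of $u$ given $t$ is proportional to $e^{\theta T}$ times a function of $s(u)$. So the law of $T$ given $(t,s)$ is exactly $Q_\theta$. Each of the two tail conditions fails at $\theta$ with probability at most $\alpha/2$, which proves coverage.

Now let $n\ge CK$. By Lemma 3, except with probability $\alpha/2$, we have $N\ge cn$. For large $C$, Lemma 4 then applies with $\gamma=\alpha/8$. Write $c'$ for its constant.

Let $g(t,s)$ be the largest integer with $Q_\theta(T'\ge g)\ge\gamma$. Then $P(T>g)\le\gamma$. By Lemma 4, $T<g-c'\sqrt N$ with probability at least $1-2\gamma$. On this event, for every $h>0$,
$$Q_{\theta+h}(T'\le T)\le\frac{e^{hT}}{\gamma e^{hg}}\le\gamma^{-1}e^{-hc'\sqrt N}.$$
This is at most $\alpha/2$ once $h\ge C/\sqrt N$, so no such $\theta+h$ lies in $I$. The lower quantile gives the same conclusion below $\theta$. The total failure probability is at most $\alpha/2+4\gamma=\alpha$.

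For the bound on $\mathrm{err}(n)$, take $\alpha=1/20$ and output any point of $I$, or $0$ if $I$ is empty. ∎

### Theorem 3

*Proof of (a).* Let $\mathbf Z$ be the given set. Separate the mechanisms reachable from an $X$-mechanism without crossing $\mathbf Z$ from the others. Lemma 1 gives $p(x,y,\mathbf z)=\psi(x,y)f(x,\mathbf z)f'(y,\mathbf z)$, so every stratum has log odds ratio $\theta$. By Theorem 2 we may assume $n=O(K)$.

For the analysis, split each stratum at random into $\lceil Kp(\mathbf z)\rceil$ equally likely cells. There are at most $2K$ cells, each of probability at most $1/K$. So at least $K/2$ cells have probability at least $1/(4K)$. Each of these receives two or more records with probability at least $cn^2/K^2$, and these events are negatively correlated. For $n\ge C\sqrt K$, Chebyshev's inequality shows that, with probability at least $0.99$, we can form at least $cn^2/K$ disjoint pairs within strata.

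A pair differs in both $x$ and $y$ with probability at least $4\delta^2$. Given that it does, the odds of $\{(1,1),(0,0)\}$ against $\{(1,0),(0,1)\}$ are $e^\theta$. Overlap bounds $|\theta|$, so the empirical log odds has error $O(\sqrt K/n)$ with the required probability. ∎

*Proof of (b).* Put $q=k-1\ge10$ and $H=\lfloor q^2/3\rfloor$. Let $W_1,\dots,W_4$ take values in $\{0,\dots,q-1\}$, and give the other covariates one-symbol alphabets. Put $D=qW_3+W_4$. Fix tables $h_1,h_2$ with values in $\{1,\dots,H\}$, and define
$$\tau=D-h_1(W_1)-h_2(W_2).$$

Let $\kappa=\sqrt{(1+\beta)/(1-\beta)}$. The function $\kappa^{x\tau}$ is a product of four factors $\phi_{W_i}(x,w_i)$. On $\tau=\pm1$ it is proportional to $1+\beta x\tau$. Apply Lemma 2 with these factors, with $X$ fair, $P(y\mid x)=(1-\beta^2xy)/2$, and
$$\phi_S=\mathbf 1[\tau=\pm1]\,(1+\beta y\tau).$$
For every $(w_1,w_2)$, each sign of $\tau$ arises from exactly one $D$. So in the selected law, $W_1$, $W_2$ and $\tau$ are independent and uniform, and $(x,y)$ follows (1). Overlap holds, and $(W_1,W_2,X,Y)$ is uniform for every $\beta$.

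Now draw the entries of $h=(h_1,h_2)$ independently and uniformly. View the $n$ records as the edges $(W_1,W_2)$ of a bipartite multigraph, with edge–vertex incidence matrix $A$. The probability of a cycle is at most $\sum_{j\ge1}(n/q)^{2j}<0.02$.

Condition on $(W_1,W_2,X,Y,\tau)$ in all records, which leaves the law of $h$ unchanged. The observed vector of values of $D$ is $Ah+\boldsymbol\tau$. If the graph is a forest, solve $A\Delta=\boldsymbol\tau$ outward from a root of each tree. This gives an integer vector $\Delta$ with at most $2n$ nonzero entries, each of absolute value at most $n$. So $Ah+\boldsymbol\tau=A(h+\Delta)$ is within total variation distance $2n^2/H\le0.08$ of $Ah$.

For every $\beta$, the law of the sample is therefore within $0.1$ of one fixed law. Comparing $\beta=0$ with $\beta=1/4$ gives $\mathrm{err}(n)\ge2\beta^2=1/8$. ∎
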